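\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pind}{\mathcal{P}_{\mathrm{ind}}}
\newcommand{\Ppos}{\mathcal{P}_{\mathrm{PRDS}}}

\title{Multiple testing with shared permutations:\\
the worst case for anytime-valid Besag--Clifford p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $M$ permutation tests are run on the same units, each permutation is often drawn once and used for all hypotheses. Fischer, Barry and Ramdas proved that the Benjamini--Hochberg (BH) procedure with anytime-valid Besag--Clifford p-values controls the false discovery rate (FDR) with $\mathcal{O}(\log M)$ permutations per hypothesis, if the limiting p-values are positively dependent (PRDS) and every hypothesis has its own permutations. They expected sharing to be harmless. We show that it can drive the FDR to one, though very slowly in $M$. This happens for paired $t$-tests with shared sign flips on independent Gaussian null data whose variances decay geometrically across pairs. We also determine the worst case at any fixed level $\alpha$. If tests are abandoned after $h$ losses and $(\log\log M)/h\to c$, the largest FDR for independent data tends to $x=\min(1,\alpha\rho)$, where $\rho\geq1$ solves $\rho-1-\log\rho=c$. Under PRDS it tends to $x+x\log(1/x)$, provided that $\log h=o(\log\log M)$. Finite sample upper bounds yield a correction. Finally, consider BH with any sequential p-value that decreases only on wins, and suppose no hypothesis is abandoned before its first loss. For FDR control with independent data and shared Monte Carlo draws, the smallest possible worst case number of draws per hypothesis is then $(1+o(1))\alpha^{-1}\log M\log\log M$.
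\end{abstract}

\tableofcontents

\section{Introduction}

A Monte Carlo test compares an observed statistic $Y_0$ with resampled statistics $Y_1,Y_2,\ldots$. Call step $t$ a \emph{loss} if $Y_t\geq Y_0$ and a \emph{win} otherwise, and let $L_t$ count the losses in the first $t$ steps. One can fix either the number $B$ of steps or the number $h$ of losses. This gives the classical p-value and the Besag--Clifford (BC) p-value \citep{besag},
\begin{align}
P^{\mathrm{perm}}_B=\frac{1+L_B}{1+B},\qquad P^{\mathrm{BC}}=\frac{h}{\gamma},\quad\text{where }\gamma=\inf\{t:L_t=h\}.\label{eq:pvalues}
\end{align}
With $M$ hypotheses and the Benjamini--Hochberg (BH) procedure \citep{bh} at level $\alpha$, the first choice needs $B\geq M/\alpha-1$ to make a lone discovery possible. Fischer, Barry and Ramdas \citep{fbr} showed that an anytime-valid version of the second choice never needs more than $\mathcal{O}(h\alpha^{-1}\log M)$ permutations per hypothesis. They proved that it controls the false discovery rate (FDR) under two assumptions: the limiting p-values are positively dependent (strongly PRDS), and the permutations are generated independently for the different hypotheses.

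The second assumption often fails, because one relabeling of the units provides a resampled statistic for every gene or voxel at once. Fischer et al.\ discuss this after their Theorem~4.2. They expect shared permutations to preserve PRDS, and they point out that the classical p-value raises the same question. In this paper, we show that the assumption cannot be removed, and we determine how much is lost without it. It turns out that the two p-values in \eqref{eq:pvalues} react very differently to sharing.

The closest earlier work falls into three groups.
\begin{enumerate}
\item Sequential permutation methods with FDR control are given in \citep{fbr}, building on \citep{fr}, and by Gao, Hu and Zhao \citep{gao}. Both prove control for BH under independently generated permutations. With shared permutations, \citep[Theorem~3.1]{fbr} still covers the Benjamini--Yekutieli procedure \citep{by}, which divides $\alpha$ by $H_M=\sum_{m\leq M}1/m$.
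\item Conformal p-values compare all test statistics with one null sample of fixed size. They are PRDS \citep{bates}. Lim \citep{lim} showed that BH can exceed its level with \emph{weighted} conformal p-values, and bounded the excess. Worst case bounds have also been studied for p-values that are independent given shared information \citep{condind} and for pooled permutation p-values \citep{barber}.
\item Su \citep{su} proved $\FDR\leq\alpha+\alpha\log(1/\alpha)$ when only the null p-values are positively dependent. He showed that this is sharp as $\alpha\to0$, using non-null p-values that are adversarial functions of the null ones.
\end{enumerate}
None of these results decides whether BH with BC p-values tolerates sharing. Unlike conformal p-values, BC p-values use a different number of draws at each critical value. In contrast to Su's setting, we assume positive dependence for \emph{all} limiting p-values, so any violation is caused by the Monte Carlo step.

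\paragraph{Our contributions.}
Throughout, $\alpha\in(0,1)$ is fixed and limits are taken as $M\to\infty$.
\begin{enumerate}
\item With a common null sample, BH with BC p-values fails already for two independent true hypotheses, for every $h$ and every integer $1/\alpha$ (Proposition~\ref{prop:two}). For paired $t$-tests on independent Gaussian data with geometrically decaying variances, the FDR tends to one for every fixed $h$. The same holds for the binomial mixture strategy of \citep{fr,fbr} (Theorem~\ref{theo:one}).
\item For independent data and arbitrary statistics, sharing inflates the FDR by at most an explicit factor $\kappa(h,M)=\mathcal{O}(1+h^{-1}\log\log M)$. We give a corresponding bound under PRDS (Theorem~\ref{theo:upper}). For the classical p-value and independent data, the factor is at most $4$ (Proposition~\ref{prop:fixed}).
\item Both bounds of Theorem~\ref{theo:upper} are asymptotically exact, the one under PRDS if $\log h=o(\log\log M)$ (Theorem~\ref{theo:sharp}). For independent data, the nominal level is therefore restored in the limit if and only if $h/\log\log M\to\infty$. Under PRDS, no $h$ in the stated range restores it.
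\item Changing the p-value does not recover the $\mathcal{O}(\log M)$ cost. Among all regular BH procedures (Property~\ref{property:regular}) that control the FDR for independent data with shared draws, the optimal worst case cost per hypothesis is $(1+o(1))\alpha^{-1}\log M\log\log M$ (Theorem~\ref{theo:cost}).
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:setting} introduces the model and the procedures. Section~\ref{sec:fail} contains the counterexamples, Section~\ref{sec:worst} the worst case FDR, and Section~\ref{sec:cost} the bounds on the number of permutations. The proofs are collected in Appendix~\ref{appn:proofs}.

\section{Anytime-valid p-values with shared permutations\label{sec:setting}}

We observe data $X=(X^1,\ldots,X^M)$ on $M$ features and generate i.i.d.\ \emph{draws} $\xi_1,\xi_2,\ldots$ independently of $X$, for example permutations sampled with replacement. The statistic $Y_0^i$ is a function of $X^i$, and $Y_t^i=S_i(X^i,\xi_t)$ for a measurable function $S_i$. As in \citep{fbr}, we test
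\[
H_0^i:\ Y_0^i,Y_1^i,\ldots\text{ are exchangeable}.
\]
Independent sampling is the special case in which $\xi_t$ has $M$ independent coordinates and $S_i$ uses only the $i$-th one. Let $I_0$ be the set of true hypotheses, $\pi_0=|I_0|/M$, and $R$ the rejection set. Then $\FDP=|R\cap I_0|/(|R|\vee1)$ and $\FDR=\EE[\FDP]$. The \emph{limiting p-value} is
\[
U^i=\PP(Y_1^i\geq Y_0^i\mid X)=\lim_{t\to\infty}L_t^i/t.
\]
It is the limit of the classical p-values, so $\PP(U^i\leq u)\leq u$ for $i\in I_0$.

A \emph{problem} specifies the laws of $X$ and $\xi_1$ and the statistics. We consider two classes of problems with $M$ hypotheses.

\begin{property}[Independent and PRDS data]
A problem belongs to $\Pind$ if $X^i$ is independent of $(X^j)_{j\neq i}$ for every $i\in I_0$. It belongs to $\Ppos$ if the limiting p-values are strongly PRDS on $I_0$, that is, if $\PP((U^1,\ldots,U^M)\in D\mid U^i=u)$ is nondecreasing in $u$ for every $i\in I_0$ and every increasing set $D$.
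\end{property}

Clearly $\Pind\subseteq\Ppos$. The class $\Ppos$ is the setting of \citep[Theorem~4.2]{fbr} without the requirement of independent sampling.

\paragraph{BH with anytime-valid BC p-values.}
BH finds the largest $m$ such that at least $m$ p-values are at most $\alpha m/M$, and rejects the corresponding hypotheses. The method of \citep{fbr} applies BH at each step $t$ to the running p-values $h/(t+h-L_t^i)$. A hypothesis stops, and its p-value is frozen, once it is rejected or has $h$ losses. Write $P^i=h/\gamma_i$ for the BC p-value of $H_0^i$. Then
\begin{align}
P^i\leq s\quad\Longleftrightarrow\quad L^i_{\lceil h/s\rceil-1}\leq h-1.\label{eq:bc}
\end{align}
The running p-value is never below $P^i$, and it reaches $s$ by time $\lceil h/s\rceil-1$ if \eqref{eq:bc} holds and the hypothesis has not been rejected earlier. Hence, on every sample path, the method rejects the same hypotheses as BH applied to $P^1,\ldots,P^M$ \citep[Lemma~4.1 and Theorem~4.3]{fbr}. We call it \emph{BH-BC}.

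\paragraph{General anytime-valid p-values.}
Two of our lower bounds apply to the following instances of \citep[Algorithm~1]{fbr}.

\begin{property}[Regular procedures]\label{property:regular}
Suppose BH is applied at level $\alpha$ at each step, rejected hypotheses stop, and stopped p-values are frozen. The procedure is regular if:
\begin{enumerate}[label=(\Alph*)]
\item Each running p-value is the same function of that hypothesis's own wins and losses. It starts at $1$, does not increase at a win, and does not change at a loss.
\item Stops for futility may depend on the wins and losses of all hypotheses so far, but no hypothesis is stopped for futility before its first loss.
\end{enumerate}
We write $g(t)$ for the p-value after $t$ initial wins.
\end{property}

BH-BC is regular with $g(t)=h/(t+h)$. The binomial mixture p-value with parameter $b\in(0,1)$ \citep[Section~5]{fbr} is the infimum of the levels $a$ for which $\PP(\mathrm{Bin}(t+1,ba)>l)\geq b$ has held with $l=L_t$ at some step $t$. A loss decreases this probability, so (A) holds. Taking $l=0$ gives $g(t)\leq-\log(1-b)/(b(t+1))$.

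\section{Sharing permutations can violate FDR control\label{sec:fail}}

Our lower bounds use two designs. The first is the simulation model of \citep[Section~6]{fbr}, run with common random numbers.

\begin{example}[Common null sample]\label{ex:common}
The statistics $Y_0^i=X^i$ are independent and standard normal under the null, and $Y_t^i=\xi_t\sim N(0,1)$ for all $i$. Here $U^i=1-\Phi(Y_0^i)$. With the uniform variables $V_t=1-\Phi(\xi_t)$, feature $i$ loses at time $t$ if and only if $V_t\leq U^i$.
\end{example}

\begin{example}[Matched pairs]\label{ex:pairs}
The data $X^i=(D_1^i,\ldots,D_n^i)$ are treatment-minus-control differences in $n$ pairs. The labels are permuted within pairs, so $\xi_t$ is uniform on $\{-1,1\}^n$, and
\[
Y_0^i=\sum_{j=1}^nD_j^i,\qquad Y_t^i=\sum_{j=1}^n\xi_{t,j}D_j^i.
\]
Sign flips preserve $\sum_j(D_j^i)^2$, so the one-sided paired $t$-statistic gives the same losses.
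\end{example}

In Example~\ref{ex:common}, the classical p-values are conformal p-values, and BH controls the FDR for every $B$ \citep{bates}. For BC p-values, it fails at once.

\begin{proposition}\label{prop:two}
In Example~\ref{ex:common}, let $M=2$, let both hypotheses be true, and let $\alpha=1/a$ for an integer $a\geq2$. For every $h\geq1$, BH-BC has
\[
\FDR=\alpha\left(1+\frac{h(a-1)}{(ha+1)(2ha+1)}\right)>\alpha.
\]
In particular, the BC p-values are not PRDS.
\end{proposition}

To see why the violation becomes large with many hypotheses, take $h=1$. Given the draws, a null p-value is at most $1/(t+1)$ with probability $\min(V_1,\ldots,V_t)$. This has the correct mean $1/(t+1)$. However, it is classical \citep{kiefer,robbins} that
\[
\limsup_{t\to\infty}\frac{t\min(V_1,\ldots,V_t)}{\log\log t}=1\quad\text{almost surely}.
\]
At rare values of $t$, all tests are therefore far too liberal together. BH searches over all $t$ up to about $M/\alpha$ and eventually finds such a value. The same mechanism operates in an ordinary permutation test.

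\begin{theorem}\label{theo:one}
Fix $\sigma\in(0,1)$. In Example~\ref{ex:pairs}, let $n\geq\log_2M$ and let all $D_j^i\sim N(0,\sigma^{2j})$ be independent, so that all hypotheses are true. Consider a regular procedure for which $g$ does not depend on $M$ and $g(t)=o(t^{-1}\log\log t)$. Then $\FDR\to1$.
\end{theorem}

The theorem covers BH-BC for every fixed $h$, and the binomial mixture p-value for every fixed $b$ with any futility stop satisfying (B). On the same data, BH-BC with independently generated sign flips has $\FDR\leq\alpha$ by \citep[Theorem~4.2]{fbr}.

\section{The worst case FDR of BH with anytime-valid BC p-values\label{sec:worst}}

Let $\varphi(r)=r-1-\log r$ for $r\geq1$, and let $\rho$ be its inverse, with $\rho(\infty)=\infty$. The function $\rho$ is increasing and concave, $\rho(0)=1$, and
\begin{align}
1+\max(c,\sqrt{2c})\leq\rho(c)\leq1+\sqrt{2c}+c.\label{eq:rho}
\end{align}
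These bounds follow from $\varphi(1+y)\leq\min(y,y^2/2)$ and $1+y+y^2/2\leq e^y$ for $y\geq0$. We abbreviate $\ell=\log\log M$ and define
\begin{align}
\kappa(h,M)=\min_{J\in\mathbb{N}}M^{1/J}\rho\left(\frac{\log J}{h}\right),\qquad
\psi(x)=\begin{cases}x+x\log(1/x),&x<1,\\1,&x\geq1.\end{cases}\label{eq:kappa}
\end{align}
Taking $J=\lceil\ell\log M\rceil$ and using concavity gives, uniformly in $h$,
\begin{align}
\kappa(h,M)\leq(1+o(1))\rho(\ell/h).\label{eq:kappa_asymp}
\end{align}

\subsection{Finite sample upper bounds}

The dependence created by shared permutations varies with the statistics and can be complicated. The next lemma shows that, in terms of moments, it is never worse than in Example~\ref{ex:common}. It is an instance of the principle that a sum with given marginals is most variable when its terms are comonotone \citep{dhaene}. One should think of $z$ as a data set and of $A_z$ as the set of draws against which $z$ loses.

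\begin{lemma}\label{lemma:moments}
Let $\mu$ be a finite measure and $(A_z)$ a jointly measurable family of sets. Put $u(z)=\PP(\xi_1\in A_z)$ and suppose that $\mu\{z:u(z)\leq v\}\leq v$ for all $v\in[0,1]$. For integers $t\geq k\geq1$, let
\[
G_{k,t}=\mu\{z:\text{fewer than $k$ of }\xi_1,\ldots,\xi_t\text{ lie in }A_z\}.
\]
Then every positive integer moment of $(t+1)G_{k,t}$ is at most that of a $\mathrm{Gamma}(k,1)$ variable. Moreover, $G(s)=G_{h,\lceil h/s\rceil-1}$ satisfies, for $s\in(0,1)$ and $r\geq1$,
\begin{align}
\EE[G(s)]\leq s,\qquad\PP(G(s)\geq rs)\leq e^{-h\varphi(r)},\qquad
\EE\left[\sup_{\alpha/M\leq s\leq\alpha}\frac{G(s)}{s}\right]\leq\kappa(h,M).\label{eq:G}
\end{align}
\end{lemma}

\begin{theorem}\label{theo:upper}
For all $M$, $h$ and $\alpha$, BH-BC satisfies
\[
\FDR\leq\pi_0\alpha\kappa(h,M)\ \text{ on }\Pind,\qquad
\FDR\leq\psi\big(\pi_0\alpha\kappa(h,M)\big)\ \text{ on }\Ppos.
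\]
\end{theorem}

For the first bound, we combine Lemma~\ref{lemma:moments} with the usual leave-one-out argument, conditionally on the draws. Lim \citep[Proposition~3]{lim} uses the same reduction for conformal p-values. For the second bound, we condition on the data instead and follow the FDR-linking argument of Su \citep{su}.

The correction is moderate at realistic sizes. For $M=54591$ and $h=15$, the values in the RNA-seq analysis of \citep{fbr}, the choice $J=200$ gives $\kappa\leq2.22$, whereas $H_M\approx11.5$.

The unbounded inflation in Theorem~\ref{theo:one} is caused by adapting the number of permutations. It cannot occur for a fixed number.

\begin{proposition}\label{prop:fixed}
On $\Pind$, BH with the classical p-values $P_B^{\mathrm{perm}}$ has $\FDR\leq4\pi_0\alpha$ for all $M$ and $B$.
\end{proposition}

\subsection{Matching lower bounds}

The following theorem is our main result on the FDR.

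\begin{theorem}\label{theo:sharp}
Let $h=h_M$ satisfy $(\log\log M)/h\to c\in[0,\infty]$, and put $x=\min(1,\alpha\rho(c))$. For BH-BC at level $\alpha$:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{\Pind}\FDR\to x$.
\item If in addition $\log h=o(\log\log M)$, then $\sup_{\Ppos}\FDR\to x+x\log(1/x)$.
\end{enumerate}
In (a) with $c>0$, and in (b), the limits remain the same if the supremum is restricted to matched pairs problems.
\end{theorem}

Part (a) locates the transition at $h\asymp\log\log M$. If $h$ is of smaller order, the worst case FDR tends to one, and if it is of larger order, it tends to $\alpha$.

Part (b) shows that positive dependence is more fragile than independence. With $h=\lceil(\log\log M)^2\rceil$, the relative Monte Carlo error of each p-value tends to zero in probability. Nevertheless, the worst case FDR tends to $\alpha+\alpha\log(1/\alpha)$, which is about $0.33$ for $\alpha=0.1$. Thus Su's bound is reached at every level, although the non-null limiting p-values in our construction are constants.

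The construction puts the limiting p-values just short of the BH line on several ranges of thresholds. (Non-nulls near a critical value also drive the examples in \citep{lim}.) The data determine on which range the Monte Carlo errors of the non-nulls move together. On that range the errors carry the p-values across the line, while on the other ranges they average out. We arrange for this to be the range with the highest density of nulls. The law of that density imitates the extremal martingale in the prophet inequality of Hill and Kertz \citep{hill}.

\section{The number of permutations needed for FDR control\label{sec:cost}}

Let $\tau_i$ be the time at which $H_0^i$ stops and $\bar\tau=M^{-1}\sum_i\tau_i$. Following \citep[Proposition~4.4]{fbr}, the \emph{worst case cost} of a procedure is the supremum of $\bar\tau$ over all arrays of wins and losses. Theorem~\ref{theo:upper} and the counting argument behind that proposition give a valid and cheap method.

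\begin{proposition}\label{prop:repair}
Run BH-BC at level $\alpha_0/\kappa(h,M)$. It controls the FDR at level $\alpha$ on $\Pind$ if $\alpha_0=\alpha$, and on $\Ppos$ if $\psi(\alpha_0)=\alpha$. Its worst case cost is at most
\[
\frac{h\kappa(h,M)H_M}{\alpha_0}\leq(1+o(1))\big(h+\sqrt{2h\ell}+\ell\big)\frac{\log M}{\alpha_0}.
\]
\end{proposition}

For fixed $h$, this is $\mathcal{O}(\log M\log\log M)$. The same counting gives $hH_M^2/\alpha$ for the Benjamini--Yekutieli correction, and $hH_M/\alpha$ for uncorrected BH-BC, which is valid under independent sampling. One might hope that a better betting strategy removes the factor $\log\log M$. Within the regular class, not even the leading constant can be improved on $\Pind$.

\begin{theorem}\label{theo:cost}
Let $C_M$ be the infimum of the worst case cost over all regular procedures with $\FDR\leq\alpha$ on $\Pind$. The p-value and the futility stop may depend on $M$ and $\alpha$. Then
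\[
C_M=(1+o(1))\frac{\log M\log\log M}{\alpha}.
\]
The lower bound holds even if FDR control is required only in Example~\ref{ex:common}, with arbitrary alternatives.
\end{theorem}

Since $\Pind\subseteq\Ppos$, Proposition~\ref{prop:repair} shows that the optimal cost of regular procedures on $\Ppos$ also has order $\log M\log\log M$.

\section{Conclusion}

Our results have three consequences for the use of anytime-valid permutation p-values with BH.
\begin{enumerate}
\item Independent sampling is an essential assumption of the FDR guarantee in \citep{fbr}. Without it, no fixed $h$ keeps the FDR bounded away from one, even for independent data.
\item With shared permutations, validity is restored by the explicit level in Proposition~\ref{prop:repair}. For independent data, letting $h/\log\log M\to\infty$ makes the correction negligible.
\item For regular procedures, the worst case cost of FDR control with shared draws has order $\log M\log\log M$. Most of the saving over the classical p-value therefore remains.
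\end{enumerate}

These are worst case statements, and $\log\log M$ grows slowly. Our permutation examples use pairs with very unequal scales, so they do not show that the rank tests in the data analysis of \citep{fbr} are invalid. In the example for Theorem~\ref{theo:sharp}(b), each null feature is invariant under sign flips, as the null hypothesis requires, but the null features are not jointly invariant. We leave open whether joint invariance lowers the worst case under PRDS, and what the worst case under PRDS is for larger $h$. Finally, Theorem~\ref{theo:cost} does not cover procedures of a different form, such as those that confirm a tentative rejection set with fresh draws.

\appendix
\section{Omitted proofs\label{appn:proofs}}

We write ``whp'' for ``with probability tending to one''. We use three elementary facts about BH.
\begin{enumerate}[label=(F\arabic*)]
\item If at least $Ms/\alpha$ p-values are at most $s>0$, then the threshold $s^*=\alpha|R|/M$ is at least $s$. Indeed, if their number is $m$, they are all at most $\alpha m/M$, so $|R|\geq m$.
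\item If at least $Ms/\alpha>0$ features have no loss up to time $t$ and $g(t)\leq s$, then a regular procedure makes a rejection by time $t$. Otherwise these features would all still be active by (B), and (F1) would apply.
\item Let $R_i\geq1$ be the number of rejections when $P^i$ is replaced by $0$. Then $i\in R$ if and only if $P^i\leq\alpha R_i/M$, and in that case $|R|=R_i$. Hence
\[
\FDR=\sum_{i\in I_0}\EE\left[\frac{\ind\{P^i\leq\alpha R_i/M\}}{R_i}\right].
\]
\end{enumerate}

\subsection{Proofs for Section~\ref{sec:fail}}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\beta_1\geq\beta_2$ be the $h$-th smallest values among the first $ha-1$ and the first $2ha-1$ of the $V_t$. By \eqref{eq:bc}, $P^i\leq\alpha$ means $U^i<\beta_1$, and $P^i\leq\alpha/2$ means $U^i<\beta_2$. Thus
\[
\FDR=\EE\big[1-(1-\beta_2)^2+(\beta_1-\beta_2)^2\big]=2\EE[\beta_2]+\EE[\beta_1^2]-2\EE[\beta_1\beta_2].
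\]
The beta moments give $2\EE[\beta_2]=1/a$ and $\EE[\beta_1^2]=(h+1)/(a(ha+1))$.

Next, $\EE[\beta_1\beta_2]=\PP(U^1<\beta_1,U^2<\beta_2)$. Let $K$ count the variables among $U^1,V_1,\ldots,V_{2ha-1}$ that lie below $U^2$. It is uniform on $\{0,\ldots,2ha\}$ and independent of the relative order of these $2ha$ variables. We have $U^2<\beta_2$ if and only if either $K\leq h-1$, or $K=h$ and $U^1$ is among the $h$ smallest of them. The latter case implies $U^1<\beta_1$. Therefore
\[
\EE[\beta_1\beta_2]=\frac{h}{2ha+1}\cdot\frac1a+\frac1{2ha+1}\cdot\frac1{2a},
\qquad
\FDR=\frac1a\left(1+\frac{h+1}{ha+1}-\frac{2h+1}{2ha+1}\right),
\]
which is the stated formula. PRDS would imply $\FDR\leq\alpha$ \citep{by}.
\end{proof}

The remaining lower bounds use a finite version of the iterated logarithm phenomenon, proved by the usual blocking argument. Put $\Delta=(\log M)^3$. A \emph{ladder} is a set $Q=Q_M$ such that, for some fixed $\varepsilon>0$,
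\[
Q\subseteq[M^{-1+\varepsilon},M^{-\varepsilon}],\qquad|Q|\geq\varepsilon(\log M)/\ell,\qquad q/q'\geq\Delta\ \text{ for all }q>q'\text{ in }Q.
\]
For large $M$, a ladder has at most $\log M$ elements. For fixed $0<a<a'<1$, the interval $[M^{-a'},M^{-a}]$ contains a ladder consisting of powers of two.

\begin{lemma}\label{lemma:gap}
Fix $\delta\in(0,1)$, suppose $\log h=o(\ell)$, and let $r=\rho((1-\delta)\ell/h)$. Let $Q$ be a ladder and let $A_q$, $q\in Q$, be sets with $\PP(\xi_1\in A_q)=q$. Then whp there is a $q\in Q$ such that fewer than $h$ of the first $\lfloor rh/q\rfloor$ draws lie in $A_q$.
\end{lemma}

\begin{proof}
By \eqref{eq:rho}, $rh=(\log M)^{o(1)}$. List $Q$ as $q_1>q_2>\cdots$, and put $t_0=0$ and $t_j=\lfloor rh/q_j\rfloor$. The probability that, for some $j$, one of the first $t_{j-1}$ draws lies in $A_{q_j}$ is at most $|Q|rh/\Delta\to0$.

Let $N_j$ count the draws in $A_{q_j}$ at times $t_{j-1}<t\leq t_j$. The $N_j$ are independent binomial variables with means at most $rh$. The total variation distance between $\mathrm{Bin}(t,q)$ and $\mathrm{Poi}(tq)$ is at most $tq^2$ (Le Cam's inequality), and $h!\leq e\sqrt h(h/e)^h$. Hence
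\[
\PP(N_j\leq h-1)\geq\PP(\mathrm{Poi}(rh)=h-1)-rhq_j
\geq\frac{e^{-h\varphi(r)}}{er\sqrt h}-rhM^{-\varepsilon}=(\log M)^{-1+\delta-o(1)}.
\]
The sum of these probabilities over $j$ tends to infinity, so whp some $N_j$ is at most $h-1$.
\end{proof}

In Example~\ref{ex:pairs} and for $q=2^{-k}$, let $A_q$ be the set of draws that flip none of the first $k$ pairs. It has probability $q$. Suppose that
\begin{align}
\min_{j\leq k}D_j^i>\sum_{j>k}|D_j^i|.\label{eq:dominant}
\end{align}
The difference $Y_0^i-Y_t^i$ is twice the sum of the flipped $D_j^i$. Under \eqref{eq:dominant}, it is positive whenever one of the first $k$ pairs is flipped. So feature $i$ can lose only when $\xi_t\in A_q$.

\begin{proof}[Proof of Theorem~\ref{theo:one}]
Condition \eqref{eq:dominant} holds if $D_j^i>\sigma^k$ for all $j\leq k$ and $\sum_{j>k}|D_j^i|\leq\sigma^k$. With independent standard normal variables $W_j$, this has probability at least $c_\sigma2^{-k}$, where
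\[
c_\sigma=\PP\Big(\sum_{j\geq1}\sigma^j|W_j|\leq1\Big)\prod_{j\geq0}\PP(|W_1|>\sigma^j).
\]
The product is positive because $\PP(|W_1|\leq\sigma^j)<\sigma^j$. The first factor is positive because a far enough tail of the series is at most $1/2$ with positive probability, and independently so is the remaining finite sum.

Let $Q\subseteq[M^{-1/2},M^{-1/4}]$ be a ladder of powers of two. By Chebyshev's inequality and a union bound, whp at least $c_\sigma Mq/2$ features satisfy \eqref{eq:dominant} for each $q=2^{-k}\in Q$. Apply Lemma~\ref{lemma:gap} with $h=1$ and $\delta=1/2$, so that $r\geq\ell/2$. Whp there is a $q\in Q$ for which these features have no loss up to time $t=\lfloor r/q\rfloor$. For large $M$ we have $M^{1/4}\leq t\leq M$, so $g(t)=o(\ell/t)=o(q)$ uniformly in $q$. Now (F2) with $s=\alpha c_\sigma q/2$ gives a rejection. All hypotheses are true, so $\FDP=1$ whp.
\end{proof}

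\subsection{Proofs for Section~\ref{sec:worst}}

\begin{proof}[Proof of Lemma~\ref{lemma:moments}]
Let $E_z$ be the event that fewer than $k$ of the first $t$ draws lie in $A_z$. Let $\beta$ be the $k$-th smallest of $t$ independent uniform variables, so that $\PP(E_z)=\PP(\beta>u(z))$. For any $z_1,\ldots,z_m$,
\[
\PP(E_{z_1}\cap\cdots\cap E_{z_m})\leq\min_j\PP(E_{z_j})=\PP(\beta>u(z_j)\text{ for all }j).
\]
Integrating with respect to $\mu^{\otimes m}$ gives
\[
\EE[G_{k,t}^m]\leq\EE\big[\mu\{z:u(z)<\beta\}^m\big]\leq\EE[\beta^m]
=\prod_{j=0}^{m-1}\frac{k+j}{t+1+j}\leq\frac{k(k+1)\cdots(k+m-1)}{(t+1)^m}.
\]
This is the moment bound.

For $t=\lceil h/s\rceil-1$ we have $t\geq h$ and $t+1\geq h/s$. Thus $\EE[G(s)]\leq s$, and summing the moments gives
\[
\EE\big[e^{\omega hG(s)/s}\big]\leq(1-\omega)^{-h},\qquad0\leq\omega<1.
\]
Markov's inequality with $\omega=1-1/r$ yields the tail bound.

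Finally, let $s_j=\alpha M^{-j/J}$ for $j=0,\ldots,J-1$. Since $G$ is nondecreasing, the supremum in \eqref{eq:G} is at most $M^{1/J}\max_jG(s_j)/s_j$. For $J=1$, the maximum has mean at most $1=\rho(0)$. For $J\geq2$, take $r=\rho((\log J)/h)$ and $\omega=1-1/r$. Jensen's inequality gives
\[
\EE\left[\max_j\frac{G(s_j)}{s_j}\right]\leq\frac{\log(Jr^h)}{\omega h}=\frac{\varphi(r)+\log r}{1-1/r}=r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Consider a problem in $\Pind$ and $i\in I_0$. Apply Lemma~\ref{lemma:moments} with $\mu$ the law of $X^i$ and $A_z$ the set of draws that produce a loss when $X^i=z$. The resulting function is $G_i(s)=\PP(P^i\leq s\mid\xi_1,\xi_2,\ldots)$. Given the draws, $P^i$ and $R_i$ are independent. By (F3) and \eqref{eq:G},
\begin{align}
\FDR=\sum_{i\in I_0}\EE\left[\frac{G_i(\alpha R_i/M)}{R_i}\right]
\leq\frac\alpha M\sum_{i\in I_0}\EE\left[\sup_{\alpha/M\leq s\leq\alpha}\frac{G_i(s)}s\right]\leq\pi_0\alpha\kappa.\label{eq:loo}
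\end{align}

Now consider a problem in $\Ppos$ with $I_0\neq\emptyset$. Let $U_{(1)}\leq U_{(2)}\leq\cdots$ be the ordered null limiting p-values and put $Z=\max_kk/(MU_{(k)})$. BH at level $a$, applied to valid PRDS null p-values alone, makes a rejection with probability at most $a$ \citep[Theorem~1.2]{by}. This gives $\PP(Z\geq v)\leq\pi_0/v$ for all $v>0$.

Condition on $X$ and let $\mu$ put mass $1/(MZ)$ on each $i\in I_0$. By the definition of $Z$, Lemma~\ref{lemma:moments} applies, and $MZG(s)$ is the number of nulls with $P^i\leq s$. If $R\neq\emptyset$, then $s^*\in[\alpha/M,\alpha]$ and $\FDP=\alpha ZG(s^*)/s^*$. Hence $\EE[\FDP\mid X]\leq\min(1,\alpha\kappa Z)$, and
\[
\FDR\leq\int_0^1\PP(\alpha\kappa Z\geq y)\,dy\leq\int_0^1\min\left(1,\frac{\pi_0\alpha\kappa}y\right)dy=\psi(\pi_0\alpha\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
For $s\leq\alpha$, we have $P_B^{\mathrm{perm}}\leq s$ if and only if $L_B<k$, where $k=\lfloor s(B+1)\rfloor\leq B$. As in \eqref{eq:loo}, it suffices to show that $T_k=(B+1)G_{k,B}/k$ satisfies $\EE[\max_{1\leq k\leq B}T_k]\leq4$. The moment bound gives $\PP(T_k\geq r)\leq e^{-k\varphi(r)}$, as above. By convexity, $\varphi(r)\geq\varphi(3)+\frac23(r-3)$. Therefore
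\[
\EE\big[\max_kT_k\big]\leq3+\sum_{k\geq1}\int_3^\infty e^{-k\varphi(r)}\,dr
\leq3+\frac32\sum_{k\geq1}\frac{(3e^{-2})^k}k=3-\frac32\log(1-3e^{-2})<4.\qedhere
\]
\end{proof}

For the lower bounds, call a feature in Example~\ref{ex:pairs} \emph{dyadic} if $D_j^i=\pm2^{-j}$ for all $j$. Under the null, we take its signs to be uniform. Its limiting p-value is
\[
U^i=2^{-n}+\sum_{j:D_j^i<0}2^{-j}.
\]
This is a bijection from sign vectors to the grid $\mathcal U=\{1,\ldots,2^n\}2^{-n}$. If $U^i\leq2^{-k}$, then the first $k$ signs are positive and \eqref{eq:dominant} holds. So for $q=2^{-k}$ with $k\leq n$, a null feature has $\PP(U^i\leq q)=q$, and
\begin{align}
\text{a feature with $U^i\leq q$ can lose only when $\xi_t\in A_q$.}\label{eq:nested}
\end{align}
Both statements also hold in Example~\ref{ex:common} for every $q\in(0,1)$, with $A_q=\{\xi:1-\Phi(\xi)\leq q\}$.

The next lemma turns the mere existence of a rejection into a lower bound on the FDR, through the local false discovery rate of the two-groups model \citep{efron}.

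\begin{lemma}\label{lemma:mixture}
Consider Example~\ref{ex:common} with any ladder $Q$, or dyadic features with $n\geq\log_2M$ and a ladder $Q$ of powers of two. Let $f=f_M\geq1$ be bounded and fix $\delta\in(0,1)$. There is a mixture of problems in $\Pind$ of this form, all with the same law of the draws, under which:
\begin{enumerate}[label=(\roman*)]
\item whp, for all $q\in Q$, at least $(1-\delta)Mfq$ features have $U^i\leq q$;
\item every procedure has $\EE[\FDP]\geq(1-o(1))\PP(R\neq\emptyset)/f$.
\end{enumerate}
In particular, some problem in the mixture has an FDR at least as large as the bound in (ii).
\end{lemma}

\begin{proof}
Let $q_0=\max Q$ and $w=(f-1)q_0/(1-q_0)\to0$. Make each feature non-null independently with probability $w$. A non-null feature follows the null law conditioned on $U^i\leq q_0$. The features are then i.i.d. Their density with respect to the null law is $f$ on $\{U^i\leq q_0\}$ and $1-w$ elsewhere.

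The count in (i) is $\mathrm{Bin}(M,fq)$ with $Mq\geq M^\varepsilon$, so (i) follows from Chebyshev's inequality and a union bound. Given all data and all draws, each feature is null with probability at least $(1-w)/f$. Averaging this over the features in $R$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}(a)]
The upper bound follows from Theorem~\ref{theo:upper} and \eqref{eq:kappa_asymp}.

If $c=0$, then $h\to\infty$. Take independent standard normal null statistics with independent sampling. Then $\PP(P^i\leq s)=h/\lceil h/s\rceil\geq sh/(h+1)$ for $s<1$, and (F3) gives $\FDR\geq\alpha h/(h+1)\to\alpha$.

If $c>0$, then $h=\mathcal O(\ell)$, so Lemma~\ref{lemma:gap} applies. Fix $\delta\in(0,1)$, let $r$ be as in that lemma, and use Lemma~\ref{lemma:mixture} for dyadic features with
\[
f=\max\left(1,\frac1{(1-\delta)\alpha r}\right).
\]
By Lemma~\ref{lemma:gap}, \eqref{eq:nested} and \eqref{eq:bc}, whp there is a $q\in Q$ such that $U^i\leq q$ implies $P^i\leq q/r$. Whp at least $(1-\delta)Mfq\geq M(q/r)/\alpha$ features have $U^i\leq q$. By (F1), $R\neq\emptyset$ whp. Some problem in the mixture therefore has
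\[
\FDR\geq(1-o(1))\min(1,(1-\delta)\alpha r).
\]
Concavity gives $r\geq(1-\delta)\rho(\ell/h)$. Let $M\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}(b)]
The upper bound again follows from Theorem~\ref{theo:upper} and \eqref{eq:kappa_asymp}. If $x=1$, the lower bound follows from (a). So assume $x<1$. Then $c<\infty$ and $h\to\infty$.

\emph{Step 1: Parameters.} Fix $z\in(1,1/x)$, an integer $K\geq1$, and $\delta\in(0,1)$ so small that $\lambda=(1+\delta)/(1-\delta)$ satisfies $xz\lambda<1$. For $k=0,\ldots,K$, put
\[
r=\rho\left(\frac{(1-\delta)\ell}h\right),\quad r_+=\rho\left(\frac{(1+\delta)\ell}h\right),\quad z_k=z^{k/K},\quad y_k=\frac{1+1/h}{\alpha r}-z_k.
\]
The numbers $r$ and $r_+$ are bounded, and $\alpha r-o(1)\leq x\leq\alpha r_++o(1)$. Hence the $y_k$ are bounded above and away from zero for large $M$. Concavity and \eqref{eq:rho} give
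\begin{align}
r_+-1\leq\lambda(r-1),\qquad h(r-1)\to\infty.\label{eq:margin}
\end{align}
Let $\nu=\lfloor(\log_2M)/(12K+12)\rfloor$, $\theta=2^{-\nu}$ and $n=(3K+3)\nu$. Then $2^{-n}=\theta^{3K+3}\geq M^{-1/4}$. Since $h=(\log M)^{o(1)}$, each of $\theta^{1/2}$, $1/\Delta$ and $M^{-1/12}$ is $o(1/h)$.

\emph{Step 2: The problem.} We use $M+1$ blocks of $n$ pairs each, numbered $0,\ldots,M$. Every feature is dyadic on one block and zero on all others. It is thus specified by its block and its limiting p-value in $\mathcal U$. Each draw flips all $(M+1)n$ pairs independently and is shared by all features.

For $u\in\mathcal U$, define its \emph{band} $k(u)$ as the largest $k\in\{0,\ldots,K\}$ with $u\leq\theta^{3k}$. Put $d_j=1/z_j-1/z_{j+1}$ for $j<K$ and $d_K=1/z_K$. Define a pair $(\Lambda,U)$ by
\begin{align}
\PP(\Lambda=j,U=u)=2^{-n}d_jz_{k(u)}\ind\{k(u)\leq j\}.\label{eq:joint}
\end{align}
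Since $\sum_{j\geq k}d_j=1/z_k$, the variable $U$ is uniform on $\mathcal U$. Band $0$ contains a proportion $1-\theta^3$ of $\mathcal U$, so $\PP(\Lambda=j)=d_j(1+\mathcal O(\theta^3))$. We draw $\Lambda$ once and construct the features as follows.
\begin{itemize}
\item For each $k=0,\ldots,K$, choose a ladder $Q_k\subseteq[\theta^{3k+2},\theta^{3k+1}]$ of powers of two. For each $q\in Q_k$, there are $\lceil My_kq\rceil$ non-null features of \emph{type} $k$ with limiting p-value $q$. A feature $i$ of type $k$ lies on block $0$ if $\Lambda=k$, and on block $i$ otherwise.
\item The remaining $M(1-\mathcal O(\theta))$ features are null and lie on block $0$. Given $\Lambda$, their limiting p-values are i.i.d.\ from the conditional law of $U$.
\end{itemize}
Each null feature has uniform signs, so its hypothesis is true. The other hypotheses are false, since their limiting p-values are constants below one. For every $u$, at most $Mu(y_k+o(1/h))$ features of type $k$ have $U^i\leq u$, by the spacing of the ladder.

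The problem belongs to $\Ppos$. Indeed, for a null $i$, the law of $\Lambda$ given $U^i=u$ is proportional to $d_j\ind\{j\geq k(u)\}$, which is stochastically nonincreasing in $u$. Given $\Lambda=j$ and $U^i$, the other null limiting p-values are i.i.d.\ with law proportional to $z_{k(v)}\ind\{k(v)\leq j\}$, which is stochastically nonincreasing in $j$. The non-null limiting p-values are constant. So the conditional probability of any increasing set is nondecreasing in $u$.

\emph{Step 3: Counting p-values.} Condition on $\Lambda=j$. The following statements hold whp, for all $k\leq j$.
\begin{enumerate}[label=(\roman*)]
\item For each $q\in Q_j$, at least $Mq(z_j-o(1/h))$ nulls have $U^i\leq q$. For every $u$, at most $Mu(z_k+o(1/h))$ nulls in bands $0,\ldots,k$ have $U^i\leq u$. There are $\mathcal O(M\theta^{3k+3})$ nulls in the bands with index larger than $k$.
\item Every feature has $P^i>\theta^{1/2}U^i$.
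\item For all $s\in[\alpha/M,\alpha]$, at most $Ms(z_kr_++\mathcal O(1/h))$ nulls in bands $0,\ldots,k$ have $P^i\leq s$, and at most $Ms(y_jr_++\mathcal O(1/h))$ features of type $j$ do.
\item If $k<j$, then for every critical value $s=\alpha m/M$, at most $Ms(y_k+o(1/h))+M^{2/3}$ features of type $k$ have $P^i\leq s$.
\end{enumerate}
For (i), the expected counts satisfy these bounds by \eqref{eq:joint}. By Hoeffding's inequality and a union bound over $\mathcal U$, whp the number of nulls with $U^i\leq u$ is within $M^{2/3}$ of its mean for all $u$. This error is at most $M^{-1/12}Mu$ for $u\geq2^{-n}$, and the counts vanish for smaller $u$.

For (ii), condition on the data and use \eqref{eq:bc} with $s=\theta^{1/2}U^i$. The number of losses there is binomial with mean at least $h\theta^{-1/2}-1\geq2h$. By Chernoff's bound, it is below $h$ with probability at most $\exp(-(\theta^{-1/2}-1)/8)=o(1/M)$.

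For (iii), condition on data satisfying (i). Apply Lemma~\ref{lemma:moments} to the counting measure of each group, divided by $M(z_k+o(1/h))$ or by $M(y_j+o(1/h))$, respectively. Use the tail bound with $r_+$ at the points $\alpha e^{-m/h}$, $m=0,\ldots,\lfloor h\log M\rfloor$. The total failure probability is at most $(K+2)(1+h\log M)(\log M)^{-1-\delta}\to0$. Monotonicity extends the bounds to all $s$ at the cost of a factor $e^{1/h}$.

For (iv), the features of type $k$ lie on distinct blocks, so their p-values are independent given the data. The first inequality in \eqref{eq:G} bounds the expected count. Hoeffding's inequality and a union bound over $m$ give the claim.

\emph{Step 4: The BH threshold.} Apply Lemma~\ref{lemma:gap} to $Q_j$ and the sets $A_q$ of block $0$. By \eqref{eq:nested} and \eqref{eq:bc}, whp there is a $q\in Q_j$ such that all features on block $0$ with $U^i\leq q$ have $P^i\leq q/r$. By (i), their number is at least
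\[
Mq\big(z_j+y_j-o(1/h)\big)\geq\frac{Mq}{\alpha r}.
\]
By (F1), $s^*\geq q/r>\theta^{3j+5/2}$. Hence there is a $k\in\{0,\ldots,j\}$ with
\[
\theta^{3k+5/2}<s^*\leq\theta^{3k-1/2}.
\]
Features of type smaller than $k$ have $U^i\geq\theta^{3k-1}$, so by (ii) none of them is rejected. There are $\mathcal O(M\theta^{3k+3})=o(Ms^*/h)$ non-nulls of type larger than $k$ and nulls of band larger than $k$. Also $M^{2/3}=o(Ms^*/h)$.

Suppose that $k<j$. Since $|R|=Ms^*/\alpha$, (iii) and (iv) give
\[
\frac1\alpha\leq z_kr_++y_k+\mathcal O(1/h)=z_k(r_+-1)+\frac1{\alpha r}+\mathcal O(1/h).
\]
Multiplying by $\alpha r$ and using \eqref{eq:margin} yields $r-1\leq(xz\lambda+o(1))(r-1)$. This is impossible for large $M$. So $k=j$, and by (iii) at most $Ms^*(y_jr_++\mathcal O(1/h))$ rejections are correct. As $r_+\leq\lambda r$, we obtain whp
\[
\FDP\geq1-\alpha y_jr_+-o(1)=\alpha r_+z_j+1-\frac{r_+}r-o(1)\geq xz_j-(\lambda-1)-o(1).
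\]

\emph{Step 5: Averaging.} Taking the expectation over $\Lambda$ gives
\[
\liminf_{M\to\infty}\FDR\geq x\sum_{j=0}^Kd_jz_j-(\lambda-1)=x\big(1+K(1-z^{-1/K})\big)-(\lambda-1).
\]
Let $\delta\to0$, then $K\to\infty$, and then $z\uparrow1/x$. The right side tends to $x+x\log(1/x)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cost}}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
FDR control follows from Theorem~\ref{theo:upper}, because $\kappa$ does not depend on the level and $\psi$ is nondecreasing. Write $\alpha'=\alpha_0/\kappa$, fix $m\leq M$, and let $t=\lceil hM/(\alpha'm)\rceil-1$. A hypothesis with $\tau_i>t$ has fewer than $h$ losses at time $t$. Its running p-value is then at most $h/(t+1)\leq\alpha'm/M$. If there were $m$ such hypotheses, BH would reject them at time $t$, a contradiction. So the $m$-th largest stopping time is at most $hM/(\alpha'm)$. Summing over $m$ gives $\bar\tau\leq hH_M/\alpha'$. The asymptotic form follows from \eqref{eq:rho} and \eqref{eq:kappa_asymp}.
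\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cost}]
For the upper bound, take $h=1$ and $\alpha_0=\alpha$ in Proposition~\ref{prop:repair}. This procedure is regular, since it amounts to BH at level $\alpha$ with the running BC p-values multiplied by $\kappa(1,M)$ and capped at one.

For the lower bound, take for each $M$ a regular procedure with $\FDR\leq\alpha$ in Example~\ref{ex:common}. For $s<1$, let $T(s)=\inf\{t:g(t)\leq s\}\in[1,\infty]$. This function is nonincreasing.

Let feature $i$ win at all times before $T(\alpha i/M)$ and lose from then on. By (A), its p-value always exceeds $\alpha i/M$. So at most $m-1$ p-values are ever at most $\alpha m/M$, and BH never rejects. By (B), $\tau_i\geq T(\alpha i/M)$. For this array,
\begin{align}
\bar\tau\geq\frac1M\sum_{i=1}^MT(\alpha i/M)\geq\frac1\alpha\int_{\alpha/M}^\alpha T(s)\,ds.\label{eq:integral}
\end{align}

Fix $0<\delta<\min(1-\alpha,1/3)$ and define
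\[
E_M=\big\{q\in[M^{-1+\delta},M^{-\delta}]:T((1-\delta)^2q)\leq(1-\delta)\ell/q\big\}.
\]
We claim that $\int_{E_M}dq/q<\delta\log M$ for all large $M$. Suppose this fails along a subsequence. Let $Q$ be a maximal subset of $E_M$ whose elements differ by factors of at least $\Delta$. The intervals $[q/\Delta,q\Delta]$, $q\in Q$, cover $E_M$. Hence $|Q|\geq\delta(\log M)/(6\ell)$, and $Q$ is a ladder.

Apply Lemma~\ref{lemma:mixture} with $f=(1-\delta)/\alpha$, and Lemma~\ref{lemma:gap} with $h=1$, where $r\geq(1-\delta)\ell$ by \eqref{eq:rho}. By \eqref{eq:nested}, whp there is a $q\in Q$ such that at least $(1-\delta)^2Mq/\alpha$ features have no loss up to time $\lfloor r/q\rfloor\geq T((1-\delta)^2q)$. By (F2) with $s=(1-\delta)^2q$, a rejection is made whp. Some problem in the mixture then has $\FDR\geq(1-o(1))\alpha/(1-\delta)>\alpha$. This contradiction proves the claim.

Substitute $s=(1-\delta)^2q$ in \eqref{eq:integral} and keep only $q\in[M^{-1+\delta},M^{-\delta}]\setminus E_M$. For large $M$, this gives
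\[
\bar\tau\geq\frac{(1-\delta)^3(1-3\delta)}{\alpha}\,\ell\log M.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
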